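# AUTOMATIC GRIDS AND A DIMENSION-FREE RATE OF DESCENT IN MONOTROPIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Let $\mathcal C$ be a subspace of $R^n$, and for $j=1,\dots,n$ let $f_j$ be a continuous convex function on an interval $C_j$. We are concerned with the monotropic programming problem

$$\text{(P)}\qquad \text{minimize } F(x)=\sum_{j=1}^n f_j(x_j)\quad\text{over } x\in\mathcal C\cap(C_1\times\dots\times C_n).$$

Unless stated otherwise, the intervals are compact and (P) is feasible. Put $f_j=+\infty$ outside $C_j$, and write $g_j$ for the conjugate of $f_j$ and $\mathcal D$ for the orthogonal complement of $\mathcal C$. The dual problem is

$$\text{(D)}\qquad \text{maximize } -G(v)=-\sum_{j=1}^n g_j(v_j)\quad\text{over } v\in\mathcal D,$$

and $\min(P)=\sup(D)$; see [1, Theorem 3].

Rockafellar [1] showed that each term of $F$ can prescribe, on its own, how far its variable should be allowed to move. Given a feasible $x$ and a tolerance $\varepsilon>0$, let

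$$\lambda_j^+=\inf_{s>0}\frac{f_j(x_j+s)-f_j(x_j)+\varepsilon}{s},\qquad \lambda_j^-=\sup_{s<0}\frac{f_j(x_j+s)-f_j(x_j)+\varepsilon}{s}. \tag{1}$$

Let $s_j^+$ and $s_j^-$ attain these extrema, with the value $0$ when the extremum is infinite.

**THEOREM 1** [1]

*Either $F(x)\le\min(P)+n\varepsilon$, or some $z\in\mathcal C$ satisfies*

$$\sum_{z_j>0}\lambda_j^+z_j+\sum_{z_j<0}\lambda_j^-z_j<0 .$$

*For any such $z$, the largest $t$ with $s_j^-\le tz_j\le s_j^+$ for all $j$ gives $F(x+tz)<F(x)-\varepsilon$.*

If $\varepsilon$ is halved whenever no such $z$ exists, this automatic step size rule takes $O(n)$ iterations to halve the error bound. The factor $n$ appears because every term contributes $\varepsilon$ to the bound, while only one term is sure to contribute $\varepsilon$ to the descent. Must the rate deteriorate with $n$ whenever each term prescribes a bounded number of steps, knowing nothing of the other terms or of the constraints?

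To make the question precise, call a finite subset of $C_j$ that contains both endpoints a *grid*. The closed intervals between consecutive grid points are its *cells*; a one-point interval is its own cell. The *sag* $e_j(I)$ of a closed interval $I\subset C_j$ is the greatest height of the chord over $I$ above the graph of $f_j$. In these terms, Theorem 1 marks off an interval of sag at most $\varepsilon$ on each side of $x_j$ and descends along the chords.

We shall let a term keep the points it has marked, and we shall descend as far as the chords permit. Start with the grids $A_j^0$ consisting of the endpoints of $C_j$. For $k=0,1,\dots$, perform two steps.

(a) Let $f_j^k$ be the piecewise linear interpolant of $f_j$ on $A_j^k$. Let $x^k$ solve the linear program obtained from (P) by putting $F^k=\sum_j f_j^k$ in place of $F$.

(b) For each $j$, form $A_j^{k+1}$ by adding at most $\kappa$ points to $A_j^k$. These points must be determined by $f_j$ and $x_j^0,\dots,x_j^k$ alone.

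We call a prescription for (b) an *automatic grid rule of size $\kappa$*. We construct a rule of size 521 for which

$$F(x^k)-\min(P)\le 2^{-k}E,\qquad E=\sum_{j=1}^n e_j(C_j). \tag{2}$$

Here $E$ is simply the error bound for the initial linear program. Neither the size nor the ratio $1/2$ depends on $n$, on $\mathcal C$ or on the functions, and no smoothness or strict convexity is assumed. The constant 521 has not been optimized.

We also determine, up to a constant factor, the best iteration bound attainable with each size $\kappa$. Since the terms no longer share a tolerance, the same rule gives the same ratio for problems with any number of separable convex constraints, provided the variables are bounded and a strictly feasible point is known.

Repeated piecewise linear approximation has a long history. Meyer [2] used local models with two segments, and Bertsekas and Yu [3] proved convergence of schemes that accumulate breakpoints. Burkard, Hamacher and Rote [4] approximate a term uniformly within $\delta$ by $O(\delta^{-1/2})$ pieces. Hochbaum and Shanthikumar [5] need only logarithmically many linear programs, and they obtain accuracy in $x$ itself. However, each of their programs has a number of pieces per variable proportional to $n$ times the largest subdeterminant of the constraint matrix. The methods of Tseng [6] and Chubanov [7] allow arbitrary matrices, with bounds on the number of linear subproblems that grow with $n$. Dong, Jiang, Lee, Padmanabhan and Ye [8] minimize a sum of $n$ Lipschitz convex terms, each in boundedly many variables, to relative accuracy $\delta$ with $O(n\log(n/\delta))$ subgradient queries chosen one after another. We know of no earlier method that has a dimension-free ratio while adding boundedly many breakpoints per term.

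Our iteration is a full linear program, so it costs more than an iteration in [1]. As in [1], searches involving a single function of one variable are taken to be exact. We count linear programs, grid points and such searches, and we claim no improvement on the query bound of [8].

## Automatic Grid Rule

This section concerns one continuous convex function $f$ on $C=[a,b]$, and we drop the index $j$. We want a grid that is fine near the current point and becomes gradually coarser away from it. The difficulty is that a move along a nearly linear piece of $f$ can spoil such a grid at many scales at once. We therefore design a grading that can be repaired with boundedly many points, however many scales it spans.

Fix an integer $q\ge2$ and put

$$\theta=q^{-2},\qquad K=2q^5+1,\qquad \varepsilon_i=q^{-i}e(C)\quad(i\ge0),\qquad \varepsilon_\infty=0. \tag{3}$$

The choice $q=2$ will give (2).

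The sag of an interval is continuous in its endpoints and monotone under inclusion. It is unchanged when an affine function is added to $f$. Call $\psi$ a *residual* of $f$ if $\psi\ge0$ on $C$ and $f-\psi$ is affine. If $I_1,\dots,I_r$ are nonoverlapping intervals lying between $x$ and $z$, every residual satisfies

$$e(I_1)+\dots+e(I_r)\le\psi(x)+\psi(z). \tag{4}$$

Indeed, the sag of an interval is at most the variation of $\psi$ on it. The variation of a nonnegative convex function between $x$ and $z$ is at most the sum of its values at those points.

An interval $[p,p']$ of positive sag has, by continuity, an interior point $c$ with

$$e([p,c])=e([c,p']). \tag{5}$$

Fix such a point for each such interval, and call it the *split point*. It is found by a one-variable search involving $f$ only. Balancing errors in this way is classical in segmented approximation; see Lawson [9].

Repeated splitting of $C$ generates a binary tree of intervals. Let $N_i$ consist of $a$, $b$ and the split points of all intervals in the tree whose sag exceeds $\varepsilon_i$. Then $\{a,b\}=N_0\subset N_1\subset\cdots$.

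**LEMMA 1**

*Each $N_i$ is a grid whose cells have sag at most $\varepsilon_i$. If the closed interval between $x$ and $z$ contains more than $K$ points of $N_i$, then $\psi(x)+\psi(z)>q^5\varepsilon_i$ for every residual $\psi$.*

Proof:

If $i=0$ or $e(C)=0$, then $N_i=\{a,b\}$ and there is nothing to prove. Otherwise the intervals with sag above $\varepsilon_i$ form a subtree containing the root. If this subtree were infinite, it would have an infinite branch. By (5), the siblings of the intervals on that branch would be infinitely many nonoverlapping intervals with sag above $\varepsilon_i$, contrary to (4). Hence $N_i$ is finite.

The cells of $N_i$ are the tree intervals with sag at most $\varepsilon_i$ whose parents have sag above $\varepsilon_i$. By (5), the sibling of a cell is again a cell. Thus the cells fall into adjacent pairs, and the union of each pair has sag above $\varepsilon_i$. An interval containing more than $K$ points of $N_i$ contains $2q^5+1$ consecutive cells, and therefore $q^5$ complete pairs. Now apply (4). ∎

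Next we define a walk that moves to the right through successively coarser grids. For $x\in C$ and an integer $u\ge0$, let $W^+(x,u)$ be empty if $u=0$ or $x=b$. Otherwise let

$$W^+(x,u)=\{p\}\cup W^+(p,u-1),\qquad p=\min\{p'\in N_{\lceil u/K\rceil}\mid p'>x\}. \tag{6}$$

Define $W^-(x,u)$ in the same way, moving to the left. A walk with $u=K\ell$ makes $K$ moves in $N_\ell$, then $K$ moves in $N_{\ell-1}$, and so on, stopping early if it reaches an endpoint of $C$. Every point of $W^\pm(x,u)$ belongs to $N_{\lceil u/K\rceil}$.

A walk can be restarted anywhere along its route. If $x\le y$ and $W^+(x,u)$ has exactly $c$ points in $(x,y]$, then

$$W^+(x,u)\cap(y,b]=W^+(y,u-c). \tag{7}$$

Both sides are empty if $u=c$ or $y=b$. Otherwise move number $c+1$ starts at or before $y$ and ends beyond $y$. It therefore ends at the first point of $N_{\lceil(u-c)/K\rceil}$ beyond $y$, and the two walks coincide from there.

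The next fact is what keeps the size of the rule bounded. It is reminiscent of skew binary counting, where an increment changes boundedly many digits [10], and of the amortized bound for mesh completion in [11].

**LEMMA 2**

*The set $W^+(x,u+1)$ contains $W^+(x,u)$ and has at most one additional point. The same holds for $W^-$.*

Proof:

We use induction on $u$, for all $x$ at once. The cases $u=0$ and $x=b$ are clear. Otherwise write $W^+(x,u+1)=\{p\}\cup W^+(p,u)$ as in (6). The shorter walk $W^+(x,u)$ lies in $N_{\lceil(u+1)/K\rceil}$, so it has no point in $(x,p)$.

If the shorter walk misses $p$, it equals $W^+(p,u)$ by (7), and $p$ is the additional point. If it visits $p$, it equals $\{p\}\cup W^+(p,u-1)$, and the induction hypothesis applies. ∎

Define the *stencil* of order $\ell\ge0$ at $x$ by

$$S(x,\ell)=W^-(x,K\ell)\ \cup\ (\{x\}\cap N_\ell)\ \cup\ W^+(x,K\ell). \tag{8}$$

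It is a subset of $N_\ell$, and by Lemma 2 it increases with $\ell$.

**LEMMA 3**

*If the closed interval between $x$ and $y$ contains at most $K$ points of $N_{\ell+1}$, then $S(y,\ell)\subset S(x,\ell+1)$.*

Proof:

By symmetry assume $x\le y$. The first $K$ moves of $W^+(x,K(\ell+1))$ pass through consecutive points of $N_{\ell+1}$. Hence $S(x,\ell+1)$ contains all of $N_{\ell+1}\cap[x,y]$, and in particular the part of $S(y,\ell)$ in $[x,y]$.

To the right of $y$, formula (7) identifies $S(x,\ell+1)$ with $W^+(y,u)$ for some $u\ge K\ell$. This contains $W^+(y,K\ell)$ by Lemma 2.

To the left of $x$, the mirror image of (7) identifies $S(y,\ell)$ with $W^-(x,u)$ for some $u\le K\ell$. This is contained in $W^-(x,K(\ell+1))$, again by Lemma 2. ∎

For a grid $A$ and a point $z\in C$, define the *depth* and the *local tolerance* by

$$d_A(z)=\sup\{\ell\ge0\mid S(z,\ell)\subset A\},\qquad \eta_A(z)=\varepsilon_{d_A(z)}. \tag{9}$$

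We always have $\eta_A(z)\le e(C)$, and enlarging $A$ cannot increase $\eta_A(z)$. Given the current grid $A$ and the current point $x$, our rule is to pass to

$$A'=A\cup\{x\}\cup S\big(x,\,d_A(x)+4\big), \tag{10}$$

omitting the last set if the depth is infinite. By Lemma 2, this adds at most $8K+1=16q^5+9$ points, which is 521 when $q=2$.

**THEOREM 2**

*Let $A$ be a grid, let $x\in C$, and let $A'$ be given by (10). For every $z\in C$, each cell of $A$ containing $z$ has sag at most $\eta_A(z)$. Moreover, for every residual $\psi$,*

$$\eta_{A'}(z)\le\theta\max\{\eta_A(z),\ \psi(x)+\psi(z)\}. \tag{11}$$

Proof:

Let $L=d_A(z)$. For finite $\ell\le L$, the grid $A$ contains the nearest points of $N_\ell$ on either side of $z$, where these exist. It also contains $z$ if $z\in N_\ell$. Thus each cell of $A$ containing $z$ lies in a cell of $N_\ell$, and its sag is at most $\varepsilon_\ell$. This proves the first assertion.

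For (11) we may assume that $L$ is finite. Suppose first that the closed interval between $x$ and $z$ contains more than $K$ points of $N_{L+3}$. By Lemma 1,

$$\psi(x)+\psi(z)>q^5\varepsilon_{L+3}=q^2\varepsilon_L\ge q^2\eta_{A'}(z),$$

which gives (11).

Otherwise that interval contains at most $K$ points of $N_{L+3}$, and hence at most $K$ points of $N_L$. If $L\ge1$, Lemma 3 gives $S(x,L-1)\subset S(z,L)\subset A$. Thus $d_A(x)\ge L-1$, an inequality that also holds when $L=0$. By (10) and a second use of Lemma 3,

$$A'\supset S(x,L+3)\supset S(z,L+2).$$

Therefore $\eta_{A'}(z)\le\varepsilon_{L+2}=\theta\eta_A(z)$. ∎

The tree need only be grown on demand. To make a move in $N_i$ from a point $p$, one descends through the cells of $N_0,\dots,N_i$ lying just ahead of $p$, subdividing them where necessary. The endpoints of all these cells belong to the new grid, because neither walk skips a point of $N_h$ before finishing its moves in $N_h$. Hence every cell of $N_{h-1}$ that gets subdivided supplies its own point of $N_h\setminus N_{h-1}$ to the grid.

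Such a cell $I$ contains fewer than $2q$ pairs of cells of $N_h$. To see this, apply (4) at the endpoints of $I$, with $\psi$ equal to $f$ minus the chord over $I$ plus $e(I)$. Consequently the number of searches (5) performed never exceeds $4q$ times the number of grid points.

## Rate of Descent

We now use (10) for every term in step (b). Linear programming duality supplies, along with $x^k$, a vector $v^k\in\mathcal D$ such that $v_j^k\in\partial f_j^k(x_j^k)$ for all $j$.

**THEOREM 3**

*Suppose the intervals $C_j$ are compact and* (P) *is feasible. Under rule (10), for every $k\ge0$ and any choice of the solutions $x^k$ and $v^k$,*

$$F(x^k)-\min(P)\le(2\theta)^kE, \tag{12}$$

$$F(x^k)+G(v^k)\le\tfrac43(2\theta)^kE. \tag{13}$$

Proof:

For feasible $z$, write $\gamma(z)=F(z)-\min(P)$. Let $H_k(z)$ be the sum over $j$ of the local tolerances of $A_j^k$ at $z_j$. Then $H_0(z)\le E$, and Theorem 2 gives

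$$F(z)\le F^k(z)\le F(z)+H_k(z). \tag{14}$$

For any $v\in\mathcal D$, the function $\psi_j(\xi)=f_j(\xi)+g_j(v_j)-v_j\xi$ is a residual of $f_j$. Orthogonality gives $\sum_j\psi_j(z_j)=F(z)+G(v)$ for every feasible $z$. Sum (11) over $j$, replacing each maximum by a sum, and let $-G(v)$ approach $\min(P)$. The result is

$$H_{k+1}(z)\le\theta\,\big[H_k(z)+\gamma(x^k)+\gamma(z)\big]. \tag{15}$$

Let $x^*$ solve (P). Since $x^k$ minimizes $F^k$, (14) implies $\gamma(x^k)\le H_k(x^*)$. Taking $z=x^*$ in (15) then yields $H_{k+1}(x^*)\le2\theta H_k(x^*)$. This proves (12).

For (13), let $[p,p']$ be the union of the cells of $A_j^k$ containing $x_j^k$, and let $\beta_j$ be the largest of their sags. Consider the line of slope $v_j^k$ supporting $f_j^k$ at $x_j^k$. On $[p,p']$ it is at most $f_j+\beta_j$. It is at least $f_j$ at $x_j^k$ and at most $f_j$ at $p$ and $p'$, so by convexity it is at most $f_j$ outside $[p,p']$. Therefore

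$$g_j(v_j^k)\le v_j^kx_j^k-f_j^k(x_j^k)+\beta_j\le v_j^kx_j^k-f_j(x_j^k)+\beta_j .$$

Summing over $j$ gives $F(x^k)+G(v^k)\le\sum_j\beta_j\le H_k(x^k)$. Finally, iterate (15) with $z=x^k$ held fixed, and use (12):

$$H_k(x^k)\le\theta^kE+\sum_{h<k}\theta^{k-h}\big[(2\theta)^h+(2\theta)^k\big]E\le\Big(1+\frac{\theta}{1-\theta}\Big)(2\theta)^kE .$$

Since $\theta\le1/4$, this proves (13). ∎

Noncompact intervals can often be cut down beforehand. Suppose the $f_j$ are closed, $x$ is feasible, and $v\in\mathcal D$ has each $v_j$ in the interior of the domain of $g_j$. Put $\Delta=F(x)+G(v)$. With $\psi_j$ as in the proof, every feasible point at least as good as $x$ lies in the product of the intervals $\{\psi_j\le\Delta\}$. These are the level intervals of [1, (30)]. They are compact and have sag at most $\Delta$, so after restricting to them we get (12) with $E\le n\Delta$.

No automatic rule can guarantee more than a geometric rate, even for $n=2$.

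**THEOREM 4**

*For every automatic grid rule of size $\kappa\ge1$ and every $k\ge0$, there is a problem* (P) *with $n=2$ and $E>0$ such that*

$$F(x^h)-\min(P)\ge\tfrac14(2\kappa+2)^{-2k}E\qquad\text{for } h=0,\dots,k. \tag{16}$$

*Consequently, for $0<\delta\le1/16$, the least number of iterations in which a rule of size $\kappa$ can guarantee error at most $\delta E$, on all feasible problems with compact intervals, is within absolute constant factors of*

$$\left\lceil\frac{\log(1/\delta)}{\log(\kappa+1)}\right\rceil .$$

Proof:

Take $\mathcal C=\{x\mid x_1=x_2\}$ and $C_1=C_2=[0,1]$. Let $f_1(\xi)=\xi^2$ and $f_2(\xi)=-2\omega\xi$, where $0<\omega<1$. Then $E=1/4$. Unless $\omega$ is the midpoint of a cell, $x_1^h$ is the point of $A_1^h$ nearest to $\omega$, and the error is the square of its distance from $\omega$.

We construct nested open intervals $J_h$ of length at least $\frac12(2\kappa+2)^{-h}$ with two properties. All $\omega\in J_h$ produce the same grids $A_1^0,\dots,A_1^h$ and the same points $x_1^0,\dots,x_1^h$. Also, $J_h$ contains no point of $A_1^h$ and no midpoint of one of its cells.

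Start with $J_0=(0,1/2)$. Because the rule is automatic, $A_1^{h+1}$ is the same for all $\omega\in J_h$. At most $\kappa$ of its points, and hence at most $\kappa+1$ of its midpoints, lie in $J_h$. They cut $J_h$ into at most $2\kappa+2$ open intervals, and we take the longest as $J_{h+1}$. Choosing $\omega$ at the center of $J_k$ gives (16), and with it the lower bound on the number of iterations.

For the upper bound when $\kappa\ge521$, use Theorem 3 with the largest $q$ such that $16q^5+9\le\kappa$. Then $2\theta\le1/q$, and $\log q$ is at least an absolute constant times $\log(\kappa+1)$. When $\kappa<521$, take $q=2$, invoke (10) only at every 521st iteration, and insert the prescribed points one at a time. ∎

## Application to Nonlinear Constraints

Consider the general separable convex program

$$\text{(Q)}\qquad\text{minimize } F_0(x)\quad\text{over } x\in X \text{ with } F_i(x)\le0\ \ (i=1,\dots,m).$$

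Here $F_i(x)=\sum_j f_{ij}(x_j)$, each $f_{ij}$ is convex and continuous on the compact interval $C_j$, and $X$ is a polytope contained in $C_1\times\dots\times C_n$. After variables are introduced for linear forms, this includes convex quadratically constrained programs with bounded variables.

A common tolerance would be hard to choose here, because the importance of an error in $f_{ij}$ depends on an unknown multiplier. Rule (10) needs no such information.

Let $E_i$ be the sum over $j$ of the sags of $f_{ij}$ on $C_j$. Suppose we have $x^0\in X$ and $0<\sigma\le1$ with

$$F_i(x^0)\le-\sigma E_i\qquad(i=1,\dots,m). \tag{17}$$

Any strictly feasible point satisfies (17) for some $\sigma$. Give each $f_{ij}$ its own grid. Starting from the endpoints, form $A_{ij}^1$ by applying (10) at $x_j^0$ a total of

$$r=1+\left\lceil\frac{\log(1/\sigma)}{\log(1/\theta)}\right\rceil$$

times. This requires no linear programming.

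For $k\ge1$, let $F_i^k$ be the sum over $j$ of the interpolants on the grids $A_{ij}^k$. Let $x^k$ solve the linear program obtained from (Q) by putting $F_i^k$ in place of $F_i$ for $i=0,\dots,m$. Then form $A_{ij}^{k+1}$ by one application of (10) at $x_j^k$.

**THEOREM 5**

*Under (17), each of these linear programs has a solution. Every $x^k$ is feasible for* (Q), *and for $k\ge1$,*

$$F_0(x^k)-\min(Q)\le\tfrac12(2\theta)^k\big[F_0(x^0)-\min(Q)+\sigma E_0\big]. \tag{18}$$

Proof:

Let $x^*$ solve (Q), and suppose $x^0,\dots,x^{k-1}$ are defined and feasible. We test the $k$th linear program at the point

$$z=\alpha x^*+\sum_{h<k}\theta^{k-h}x^h,\qquad \alpha=1-\sum_{h<k}\theta^{k-h}>0,$$

which belongs to $X$. Fix one term $f=f_{ij}$. Let $e$ be its sag on $C_j$ and $f^k$ its interpolant on $A_{ij}^k$. We claim that

$$f^k(z_j)\le\alpha f(x_j^*)+\sum_{h<k}\theta^{k-h}f(x_j^h)+\theta^k\sigma e. \tag{19}$$

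If $z_j$ is an endpoint of $C_j$, all the points being averaged have $j$th coordinate $z_j$, and (19) is clear. Otherwise subtract from $f$ a supporting line at $z_j$, obtaining a residual $\psi$ with $\psi(z_j)=0$. By (11), the local tolerance of $A_{ij}^1$ at $z_j$ is at most

$$\max\{\theta^re,\ \theta\psi(x_j^0)\}\le\theta\big[\sigma e+\psi(x_j^0)\big].$$

Applying Theorem 2 to the later refinements gives

$$f^k(z_j)-f(z_j)\le\theta^k\sigma e+\sum_{h<k}\theta^{k-h}\psi(x_j^h).$$

Add the nonnegative quantity $\alpha\psi(x_j^*)$ to the right side. The weighted values of the supporting line sum to $f(z_j)$, so (19) follows.

Summing (19) over $j$, we get

$$F_i^k(z)\le\alpha F_i(x^*)+\sum_{h<k}\theta^{k-h}F_i(x^h)+\theta^k\sigma E_i. \tag{20}$$

For $i\ge1$, the right side is at most $\theta^k[F_i(x^0)+\sigma E_i]\le0$. Thus $z$ is feasible for the linear program, which has a solution $x^k$ by compactness. Since $F_i\le F_i^k$, this solution is feasible for (Q).

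Now put

$$\gamma_h=F_0(x^h)-\min(Q),\qquad B_k=\theta^k\sigma E_0+\sum_{h<k}\theta^{k-h}\gamma_h .$$

We have $F_0(x^k)\le F_0^k(x^k)\le F_0^k(z)$, so (20) with $i=0$ gives $\gamma_k\le B_k$. Hence $B_{k+1}=\theta(B_k+\gamma_k)\le2\theta B_k$. Since $B_1=\theta(\gamma_0+\sigma E_0)$, this proves (18). ∎

In particular, a small margin $\sigma$ enlarges the first grids only logarithmically, and it does not worsen the bound on the number of linear programs.

## Application to the Dual Problem

It was shown in [1] that automatic steps for (D) can be computed from the primal functions. The same is true of automatic grids. We now drop compactness of $C_j$ and assume instead that each $f_j$ is finite on $R$, with affine asymptotes in both directions. Then $g_j$ is continuous on its domain, which is a compact interval.

A grid $A_j$ for $g_j$ is a set of slopes. For each slope $p$, let

$$T_{j,p}(\xi)=p\xi-g_j(p)=p\xi+\inf_y\,[f_j(y)-py]$$

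be the highest affine minorant of $f_j$ with that slope. The conjugate of the interpolant of $g_j$ on $A_j$ is $\max_{p\in A_j}T_{j,p}$.

For $p<p'$, the lines $T_{j,p}$ and $T_{j,p'}$ meet at an abscissa $\xi$ equal to the slope of the chord of $g_j$ over $[p,p']$. The sag of that interval is

$$\max_v\,[g_j(p)+\xi(v-p)-g_j(v)]=f_j(\xi)-T_{j,p}(\xi). \tag{21}$$

The maximum may be taken over all $v$, since the expression is nonpositive outside $[p,p']$. Thus the sag is the height of $f_j$ above the corner formed by the two lines, and (5) and (10) can be carried out in terms of $f_j$.

When step (a) is applied to (D), the dual of its linear program is the cutting plane problem

$$\text{minimize }\sum_{j=1}^n\ \max_{p\in A_j^k}T_{j,p}(x_j)\quad\text{over } x\in\mathcal C. \tag{22}$$

**THEOREM 6**

*Suppose each $f_j$ is finite on $R$ with affine asymptotes in both directions, and* (D) *is feasible. Let $E^*$ be the sum of the sags of the $g_j$ on their domains. Apply steps* (a) *and* (b) *to the minimization of $G$ over $\mathcal D$, using rule (10). Then (22) has a solution for every $k$, and each solution $x^k$ satisfies*

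$$F(x^k)-\inf(P)\le\tfrac43(2\theta)^kE^*. \tag{23}$$

Proof:

The linear program in step (a) has a solution $v^k$, so its dual (22) has a solution. For any solution $x^k$ of (22), each $x_j^k$ is a subgradient of the interpolant of $g_j$ at $v_j^k$. Inequality (13), with the two problems interchanged, gives $F(x^k)+G(v^k)\le\frac43(2\theta)^kE^*$. Weak duality gives $-G(v^k)\le\inf(P)$, and (23) follows. ∎

For example, unregularized logistic regression is (P) with $f_j(\xi)=\ln(1+e^\xi)$ and a subspace $\mathcal C$ determined by the data. Here $v=0$ is dual feasible and $E^*=n\ln2$. With $q=2$, the mean loss $F(x^k)/n$ is therefore within $2^{-k}$ of its infimum for every data set, whether or not that infimum is attained.

We leave open whether a dimension-free ratio is still possible when each iteration allows only a bounded number of evaluations of each term, in place of the searches (5).
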